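# THE CURSE OF DIMENSIONALITY IN DECENTRALIZED MINIMAX OPTIMIZATION UNDER LOCAL PL CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized nonconvex–PL minimax algorithms obtain dimension-free guarantees from a Polyak–Łojasiewicz (PL) condition on the global cost, which no agent can check from its own data. We show that this condition cannot be replaced by its local counterpart. Consider $K\ge2$ agents whose costs are $L$-smooth in expectation and PL in both variables, with any condition number $\kappa>1$. Suppose that a boundary condition guarantees a stationary point within radius $R$. In dimension $d\ge550$, and for $\varepsilon$ below a $\kappa$-dependent multiple of $LR$, every randomized algorithm needs $(LR/\varepsilon)^{\Omega(d)}$ exact gradient evaluations to find an $\varepsilon$-stationary point. If the noise level satisfies $\sigma\le LR$ and $\varepsilon$ is below a $\kappa$-dependent multiple of $\sigma$, each agent needs $\Omega_\kappa\big(d\sigma^2/(K\varepsilon^2)\big)$ samples, even with unlimited computation, communication and data reuse. Exhaustive search matches the first bound up to the constant in the exponent. It matches the second up to a factor $\log(3LR/\sigma)$ and an additive term $d\log(3LR/\varepsilon)$. Both lower bounds apply, in particular, to general smooth nonconvex–nonconcave problems at fixed accuracy.

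***Index Terms*—** Decentralized minimax optimization, PL condition, sample complexity, query complexity, lower bounds

## 1. INTRODUCTION

We study $K\ge2$ agents on a connected graph that seek a stationary point of

$$\min_{x\in\mathbb R^{d}}\max_{y\in\mathbb R^{d}}\ J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\boldsymbol\xi_k).\tag{1}$$

A point $w=(x,y)$ is $\varepsilon$-stationary if $\|\nabla J(w)\|\le\varepsilon$.

Cai, Alghunaim and Sayed [1] combine Exact Diffusion with STORM momentum for this problem. When $-J$ is PL in $y$, they reach such a point with a leading cost of $\mathcal O(\kappa^3/(K\varepsilon^3))$ samples per agent. Related guarantees appear in [2, 3], and single-agent lower bounds in [4, 5]. None of these rates depends on $d$.

The PL hypothesis in [1] concerns the *average* of the costs. Under strong concavity this distinction is harmless, since an average of strongly concave functions is strongly concave. The PL property does not survive averaging, however, and an agent can only examine its own cost. This leads to the question:

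**Q: Is there any dimension-free guarantee for (1) when every agent's cost is PL, but their average need not be?**

We show that there is none, even if each local cost is PL in both variables and almost perfectly conditioned.

The closest results concern general minimax problems. Daskalakis, Skoulakis and Zampetakis [6] proved an exponential query lower bound when the players share a joint constraint. Bernasconi and Castiglioni [7] proved PPAD-hardness for product constraints. Bernasconi, Castiglioni, Celli and Hollender extended this to quadratic objectives [8]. They also proved that, on hypercubes, the number of queries must be exponential in $1/\varepsilon$ or $d$ [9]. That statement rules out algorithms polynomial in both quantities. It does not by itself rule out a dimension-free bound at a fixed Euclidean accuracy. Moreover, a query bound does not limit a learner that sees entire sample losses, as in the statistical model of [10].

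Our contributions are as follows: 1) we prove that the query complexity is $(LR/\varepsilon)^{\Theta(d)}$, which is exponential in $d$ already at fixed accuracy; 2) we prove that the information-theoretic sample complexity is linear in $d$, with nearly matching bounds in $\sigma$, $\varepsilon$ and $K$; and 3) we establish both lower bounds under local two-sided PL conditions for every $\kappa>1$, and observe that the query bound fails at $\kappa=1$. To our knowledge, the first two results are new even without the PL requirement.

**Notation.** Norms are Euclidean or operator norms, and $t_+=\max\{t,0\}$. Samples are set in bold. For a map $F$, let $\|F\|_*$ be the largest of $\sup\|F\|$, $\sup\|DF\|$ and the Lipschitz constant of $DF$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We fix a smooth nondecreasing function $\theta$ with $\theta(t)=0$ for $t\le0$ and $\theta(t)=1$ for $t\ge1$.

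## 2. HARD INSTANCE DEVELOPMENT

### 2.1. Revisiting core techniques

For convex compact sets $X,Y$, first-order stationarity of a function $g$ on $X\times Y$ is measured by

$$\operatorname{gap}_g(x,y)=\max_{x'\in X}\langle\nabla_xg,x-x'\rangle+\max_{y'\in Y}\langle\nabla_yg,y'-y\rangle.\tag{2}$$

We build on three known ideas.

- Hirsch, Papadimitriou and Vavasis [11] hide the zero of a vector field at the end of a long path. Rubinstein [12] uses codes to make this work at constant Euclidean accuracy. Such fields are not gradients.
- Bernasconi and Castiglioni [7] couple a minimizing copy $p$ and a maximizing copy $r$ of a variable through terms of the form $\langle V(p),p-r\rangle+M\|p-r\|^2$, using many copies with different values of $M$. At a stationary point with moderate $M$, the two copies stay apart unless $p$ solves the hard problem defined by $V$.
- Feldman [13] lets each sample involve a random half of an exponentially large family, so that some members are missed by all samples.

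Two new steps keep the accuracy independent of the dimension. First, we design a path-following field that is a gradient in all but *two scalar coordinates*. Second, we make $M$ a rapidly oscillating function of those coordinates. Twelve coupled pairs then produce a force of any prescribed sign pattern on them, while changing the cost by very little.

### 2.2. A path-following field

Let $d\ge550$ and $m=\lfloor(d-1)/26\rfloor-1$, so that $m\ge20$ and $m\ge d/30$. Let $0<\rho\le1/8$. Choose a maximal $4\rho$-separated subset $c_0=0,c_1,\dots,c_{N-1}$ of the unit ball of $\mathbb R^m$. Comparing volumes gives

$$N\ge(4\rho)^{-m}\ge2^m.$$

The unknown is a directed path that starts at $0$ and visits every vertex of $\{0,\dots,N-1\}$ once. Its edge set is $\mathcal E$ and its last vertex is $v^\star$.

Write $z=(\zeta,q)$ with $\zeta\in\mathbb R^2$ and $q=(q_1,q_2)\in\mathbb R^m\times\mathbb R^m$. Let

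$$Z=\{\|\zeta\|\le4\}\times\{\|q\|\le2\},\qquad Z^+=\{\|\zeta\|\le6\}\times\{\|q\|\le4\}.$$

The diameter of $Z$ is less than $9$. A *piece* is a vertex or an edge of the path. Each piece $i$ has a weight $\lambda_i$, a center $C_i$ and a direction $U_i$, which are functions of $\zeta$.

*Weights and centers.* For a vertex $v$ and an edge $e=(v,v')$, set

$$\lambda_v=1-\theta(\zeta_2+\tfrac12),\qquad\lambda_e=\theta(\zeta_2+\tfrac12),\qquad C_v=(c_v,c_v),$$

$$C_e=\big(c_v+\theta(-2\zeta_1)(c_{v'}-c_v),\ \ c_v+\theta(1-2\zeta_1)(c_{v'}-c_v)\big).\tag{3}$$

Thus $C_e=C_v$ for $\zeta_1\ge\frac12$, and $C_e=C_{v'}$ for $\zeta_1\le-\frac12$. One revolution of $\zeta$ advances the path by one edge.

The first component of $C_e$ equals $c_v$ when $\zeta_1\ge0$, and the second equals $c_{v'}$ when $\zeta_1\le0$. Hence, at every $\zeta$, the centers of distinct edges are at least $4\rho$ apart. The same holds for distinct vertices.

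*Directions.* Let $U(t)=(-\sin2\pi t,\cos2\pi t)$ and $U^\uparrow=(0,1)$. Define

$$\psi=\theta(\|\zeta\|-1),\qquad\omega=\theta(\|\zeta\|-2),\qquad\chi=\tfrac12\theta(4\zeta_1+2)+\tfrac12\theta(4\zeta_1-1).$$

The function $\chi$ equals $0$ for $\zeta_1\le-\frac12$, equals $\frac12$ for $|\zeta_1|\le\frac14$, and equals $1$ for $\zeta_1\ge\frac12$. Vertex $0$ has direction $U_0=U(\psi\chi)$. Every other piece has direction $U_i=U(\psi)$.

*The field.* Let $b_1(t)=1-\theta(4t-1)$. Fix a smooth $b_2$ with $b_2(t)=(t-1)/2$ for $t\le\frac12$ and $b_2(t)=0$ for $t\ge1$. Let $u_1,\dots,u_4$ be the four signed coordinate vectors of $\mathbb R^2$, and put $\phi_\ell(U)=\langle U,u_\ell\rangle_+^2$. With $D_i=\|q-C_i\|^2/\rho^2$, define

$$a_\ell(z)=\phi_\ell(U^\uparrow)+\sum_i\lambda_ib_1(D_i)\big[\phi_\ell(U_i)-\phi_\ell(U^\uparrow)\big],\tag{4}$$

$$\Phi(z)=\frac\omega2\|q\|^2+(1-\omega)\rho^2\sum_i\lambda_ib_2(D_i),\tag{5}$$

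$$V(z)=\Big(\sum_{\ell=1}^4a_\ell(z)u_\ell,\ \nabla_q\Phi(z)\Big).\tag{6}$$

Near any point, at most one vertex and one edge contribute to the sums over $i$. In particular, $0\le a_\ell\le1$.

For $\alpha\in[0,2]^{\mathcal E}$, let $a_\ell^\alpha,\Phi^\alpha,V^\alpha$ be the maps obtained by replacing each $\lambda_e$ with $\alpha_e\lambda_e$. They are affine in $\alpha$. The derivatives of order $j\le3$ of $b_1(D_i)$ and $b_2(D_i)$ are $\lesssim\rho^{-j}$, in any dimension. Therefore, on $Z^+$,

$$\|a_\ell^\alpha\|_*,\ \|\Phi^\alpha\|_*,\ \|V^\alpha\|_*\ \le\ H\triangleq C_0\rho^{-2},\tag{7}$$

where $C_0\ge4$ is an absolute constant. We take $C_0$ as large as needed. The implicit constants in Sections 2.3 and 4.2 do not depend on it.

### 2.3. From the field to a game

Fix smooth $1$-periodic functions $\Lambda,M_1,M_2$ as follows.

- $\Lambda$ is the square of a smooth function with values in $[0,1]$. It equals $1$ for $|t|\le\frac14$ and $0$ for $\frac13\le|t|\le\frac12$.
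- On $[-\frac13,\frac13]$, $M_1(t)=t$ and $M_2$ is nondecreasing. On that interval, $M_2=0$ for $|t|\le\frac16$ and $M_2=\operatorname{sign}t$ for $|t|\ge\frac14$.

Put $M=M_1+H^8M_2$. Then:

**(P1)** $\Lambda M'\ge0$, $\ |\Lambda'|\lesssim\sqrt\Lambda$, and $|M|\lesssim H^8$.

**(P2)** $|M|\ge H^8$ wherever $\Lambda'\ne0$.

**(P3)** Within distance $\frac16$ of an integer, $\Lambda=M'=1$ and $|M|\le1$.

The minimizer controls $13$ blocks in $Z$, namely $z=(\zeta,q)$ and $p_{\ell j}$ for $1\le\ell\le4$, $1\le j\le3$. The maximizer controls $12$ blocks $r_{\ell j}\in Z$. Define

$$t_{\ell j}=H^{18}\langle u_\ell,\zeta\rangle+j/3,\qquad\Delta_{\ell j}=p_{\ell j}-r_{\ell j},$$

$$G_{\ell j}=\langle V(p_{\ell j}),\Delta_{\ell j}\rangle+M(t_{\ell j})\|\Delta_{\ell j}\|^2,$$

$$f=H^{-7}\Phi(z)+H^{-18}\sum_{\ell,j}a_\ell(z)\Lambda(t_{\ell j})G_{\ell j}.\tag{8}$$

Let $f^{\alpha,\alpha'}$ use $\Phi^\alpha$ and $a_\ell^\alpha$ at $z$, and $V^{\alpha'}$ inside each $G_{\ell j}$. On $(Z^+)^{25}$, the product rule gives

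$$\|f^{\alpha,\alpha'}\|_*\lesssim H^{-18}\cdot H\cdot H^{36}\cdot H^8=H^{27}.$$

Multiply $f^{\alpha,\alpha'}$ by $H^{-28}$ and, for each of the $25$ blocks, by the cutoff $\theta(6-\|\zeta\|)\theta(4-\|q\|)$ evaluated at that block. Call the result $g^{\alpha,\alpha'}$, and write $g$ for the case $\alpha=\alpha'\equiv1$. Then

$$\|g^{\alpha,\alpha'}\|_*\le1\ \text{ on the whole space},\qquad g=H^{-28}f\ \text{ near }Z^{25}.\tag{9}$$

We append unused coordinates and regard $X=Z^{13}\times\{0\}$ and $Y=Z^{12}\times\{0\}$ as subsets of $\mathbb R^{d-1}$. Their diameters are at most $33$ and $31$. The product $X\times Y$ lies in the ball of radius $23$.

### 2.4. Network representation

Write $x=(\bar x,x_0)$ and $y=(\bar y,y_0)$, where $x_0,y_0$ are scalars. Let $K'=2\lfloor K/2\rfloor$. Give $K'/2$ agents the sign $s_k=1$ and $K'/2$ agents the sign $s_k=-1$. If one agent remains, give it $s_k=0$.

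Let $h(t)=\theta(2t-1)-\theta(-2t-1)$. This function is odd, vanishes on $[-\frac12,\frac12]$, and equals $1$ on $[1,\infty)$. For $\tau>0$, define

$$\Psi_k^x=\tfrac12\operatorname{dist}^2(\bar x,X)+\tfrac12(x_0-2s_k)^2,\qquad\Psi_k^y=\tfrac12\operatorname{dist}^2(\bar y,Y)+\tfrac12(y_0-2s_k)^2,$$

$$\Gamma_k=\tau\frac K{K'}s_k^2\big(1-s_kh(x_0)\big)\big(1-s_kh(y_0)\big)g(\bar x,\bar y),$$

$$J_k=\Psi_k^x-\Psi_k^y+\Gamma_k.\tag{10}$$

The hard term is switched off near each agent's own saddle points. It reappears in the average:

$$J=\tfrac12\big[\operatorname{dist}^2(\bar x,X)+x_0^2-\operatorname{dist}^2(\bar y,Y)-y_0^2\big]+\tau\big(1+h(x_0)h(y_0)\big)g.\tag{11}$$

Define $\Gamma_k^{\alpha,\alpha'}$ with $g^{\alpha,\alpha'}$ in place of $g$. By (9), $\|\Gamma_k^{\alpha,\alpha'}\|_*\le C_1\tau$ for an absolute constant $C_1\ge1$.

Finally, fix $\beta\in(0,1]$. Draw independently $\boldsymbol B\sim\text{Bernoulli}(\beta)$ and $\boldsymbol\alpha,\boldsymbol\alpha'$ uniform on $\{0,2\}^{\mathcal E}$, and set

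$$Q_k=\Psi_k^x-\Psi_k^y+(\boldsymbol B/\beta)\,\Gamma_k^{\boldsymbol\alpha,\boldsymbol\alpha'}.\tag{12}$$

Since $g^{\alpha,\alpha'}$ is affine in each of $\alpha$ and $\alpha'$, we have $\mathbb EQ_k=J_k$.

The sample $\boldsymbol\xi_k$ is empty if $\boldsymbol B=0$. Otherwise it consists of the two unordered sets of edges on which $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ equal $2$. The sample determines the loss (12) without any further knowledge of the path.

## 3. THEORETICAL RESULTS

### 3.1. Assumptions

**Assumption 1 (Local two-sided PL).** *With $\nu=L/\kappa$, for all $k,x,y$,*

$$\|\nabla_yJ_k\|^2\ge2\nu\big(\max_{y'}J_k(x,y')-J_k(x,y)\big),\qquad\|\nabla_xJ_k\|^2\ge2\nu\big(J_k(x,y)-\min_{x'}J_k(x',y)\big).$$

**Assumption 2 (Expected smoothness).** *For all $k,w,w'$,*

$$\mathbb E\|\nabla Q_k(w;\boldsymbol\xi_k)-\nabla Q_k(w';\boldsymbol\xi_k)\|^2\le L^2\|w-w'\|^2.$$

**Assumption 3 (Gradient noise).** *Samples are independent across agents and i.i.d. within each agent. For all $k,w$, the gradient $\nabla Q_k(w;\boldsymbol\xi_k)$ has mean $\nabla J_k(w)$ and variance at most $\sigma^2$.*

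**Assumption 4 (Boundary condition).** *Whenever $\|w\|\ge R$, we have $\langle\nabla_xJ,x\rangle-\langle\nabla_yJ,y\rangle\ge0$.*

Assumptions 2 and 3 imply their counterparts in [1]. By Brouwer's theorem, Assumption 4 guarantees an exact stationary point of norm at most $R$. The lower bounds therefore do not arise from an absence of solutions.

### 3.2. Main results

The lower bounds allow a fusion center, so they hold on every network. Below, $c>0$ is an absolute constant and $c_\kappa>0$ depends only on $\kappa$. An *evaluation* at $w$ returns the exact values and gradients of all the $J_k$ at $w$.

**Theorem 1 (Query complexity).** *Let $K\ge2$, $\kappa>1$, $d\ge550$ and $0<\varepsilon\le c_\kappa LR$.*

*(i) For every randomized algorithm making at most $(LR/\varepsilon)^{cd}$ evaluations, there is a problem satisfying Assumptions 1–4 with $\sigma=0$ on which its output is $\varepsilon$-stationary with probability at most $1/4$.*

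*(ii) Under Assumptions 2–4 alone, $(3LR/\varepsilon)^{2d}$ evaluations suffice.*

**Theorem 2 (Sample complexity).** *Let $K\ge2$, $\kappa>1$, $d\ge550$, $\sigma\le LR$ and $0<\varepsilon\le c_\kappa\sigma$. An estimator receives the entire loss functions of $n$ samples from each agent and may process them arbitrarily.*

*(i) Suppose that*

$$n\le c_\kappa\frac{d\sigma^2}{K\varepsilon^2}.\tag{13}$$

*Then, for every estimator, there is a problem satisfying Assumptions 1–4 on which its output is $\varepsilon$-stationary with probability at most $1/4$.*

*(ii) Under Assumptions 2–4 alone, some estimator returns an $\varepsilon$-stationary point with probability at least $3/4$ using*

$$n=\mathcal O\Big(\frac{d\sigma^2}{K\varepsilon^2}\log\frac{3LR}\sigma+d\log\frac{3LR}\varepsilon\Big).\tag{14}$$

The construction also applies to constrained single-agent problems.

**Corollary 1.** *Let $d\ge550$ and $0<\varepsilon\le c$, and let $X,Y$ be the products of Euclidean balls in Section 2.3. Suppose an algorithm finds a point with $\operatorname{gap}_g\le\varepsilon$, with probability at least $1/2$, for every $g$ with $\|g\|_*\le1$. Then it needs at least $\varepsilon^{-cd}$ value and gradient queries in the worst case.*

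In both theorems, the failure probability gives $\mathbb E\|\nabla J\|^2\ge\frac34\varepsilon^2$ at the output. This covers the criterion of [1], because the network centroid at a uniformly random iteration is an admissible output. By (11), the hard instances also have $\max_yJ(x,y)$ bounded below, as [1] requires. Among the assumptions of [1] on the cost and the noise, only the global PL inequality is missing.

**Remark 1 (The threshold $\kappa=1$).** Let $F$ be $L$-smooth and $L$-PL, with set of minimizers $S$. Quadratic growth [14] and smoothness give $F-\min F=\frac L2\operatorname{dist}^2(\cdot,S)$. Since $F$ is differentiable, every point has a unique nearest point in $S$. By Motzkin's theorem $S$ is convex, and hence so is $F$. At $\kappa=1$, every $J_k$ is therefore convex–concave, and so is $J$. The extragradient method [15] then needs only $\mathcal O((LR/\varepsilon)^2)$ evaluations. Thus the condition $\kappa>1$ in Theorem 1 cannot be relaxed.

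## 4. PROOFS

We call a block $(\zeta,q)$ *terminal* if $\|q-C_{v^\star}\|\le\rho$.

### 4.1. The field has solutions only at the end of the path

**Lemma 1.** *If $z=(\zeta,q)\in Z$ is not terminal, at least one of the following holds.*

*(a) There is $q'$ with $\|q'\|\le2$ and $\langle\nabla_q\Phi(z),q-q'\rangle\ge1/H$.*

*(b) There is $\zeta'$ with $\|\zeta'\|\le4$ such that the four numbers $a_\ell(z)\langle u_\ell,\zeta-\zeta'\rangle$ are nonnegative and sum to at least $1/H$.*

*In particular, $\max_{z'\in Z}\langle V(z),z-z'\rangle\ge1/H$.*

*Proof.* Note that $1/H\le\rho^2/4\le1/256$. Every $\zeta$ in the disc satisfies

$$\zeta_2+4\ge\zeta_1^2/8.\tag{15}$$

Call a piece $i$ *effective* if $\lambda_ib_1(D_i)>0$ and $U_i\ne U^\uparrow$.

**Case 1: no piece is effective.** Then $a_\ell=\phi_\ell(U^\uparrow)$. If $\zeta_2+4\ge1/128$, (b) holds with $\zeta'=(0,-4)$.

Otherwise $\|\zeta\|>3$, and (15) gives $|\zeta_1|\le\frac14$. Hence $\omega=\lambda_0=1$ and $U_0=(0,-1)$. Vertex $0$ is not effective, so $b_1(D_0)=0$ and $\|q\|>\rho/2$. Since $\nabla_q\Phi=q$, (a) holds with $q'=0$.

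**Case 2: a piece $i$ is effective.** Then $\|\zeta\|>1$ and $D_i<\frac12$. Put $C=C_i$ and $\hat U=U_i$. We claim that all pieces $j$ with $\lambda_j>0$ and $D_j\le1$ have center $C$ and direction $\hat U$, and that their weights sum to one.

If $|\zeta_2|\ge\frac12$, only one kind of piece has positive weight, and that weight is one. The claim then follows from the separation of centers. Otherwise $|\zeta_1|>\frac12$, and there are two possibilities.

- If $\zeta_1>\frac12$, each edge is centered at its tail and all directions agree. Thus $C=C_v$ for some vertex $v$. We have $v\ne v^\star$ because $z$ is not terminal. The contributing pieces are $v$ and its outgoing edge.
- If $\zeta_1<-\frac12$, each edge is centered at its head and $U_0=U^\uparrow$. Thus $C=C_v$ with $v\ne0$. The contributing pieces are $v$ and its incoming edge.

This proves the claim.

If $\|\zeta\|<2$, then $\omega=0$. If $\|\zeta\|\ge2$, then $\psi=1$. In that case $i$ must be vertex $0$, with $C=0$, $|\zeta_1|<\frac12$ and $\zeta_2<0$. In both situations, (5) gives $\nabla_q\Phi=q-C$. If $\|q-C\|\ge\rho/2$, then (a) holds with $q'=C$.

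It remains to treat $\|q-C\|<\rho/2$, where $a_\ell=\phi_\ell(\hat U)$. If $\|\zeta\|\le3$, take $\zeta'=\zeta-\hat U$. The four numbers in (b) are $\langle\hat U,u_\ell\rangle_+^3$, and their sum is at least $\frac12$.

If $\|\zeta\|>3$, then $\hat U=U(\chi)$ and $\zeta_2<-2$. The definition of $\chi$ gives $\hat U_1\zeta_1\ge0$. Take $\zeta'=(0,-4)$ if $\hat U_2\ge0$, and $\zeta'=0$ otherwise. The four numbers are nonnegative, and their sum is

$$\hat U_1^2|\zeta_1|+\hat U_2^2|\zeta_2-\zeta_2'|.$$

For $|\zeta_1|\le\frac14$ we have $\hat U=(0,-1)$, so the sum exceeds $2$. For $|\zeta_1|>\frac14$, the sum is at least $1/128$ by (15). $\square$

### 4.2. The game reproduces the field

**Lemma 2.** *If a point of $X\times Y$ has $\operatorname{gap}_g\le H^{-80}$, then one of the minimizer's $13$ blocks is terminal.*

*Proof.* Suppose that none is terminal. By (9), $\operatorname{gap}_f\le H^{-52}$. The gap is a sum of nonnegative contributions from the blocks, so each contribution is at most $H^{-52}$.

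**Step 1: one pair.** Fix $(\ell,j)$, drop the indices, and evaluate $\Lambda$ and $M$ at $t_{\ell j}$. Call the pair *active* if $a\Lambda\ge H^{-28}$.

For an active pair, divide the conditions on the blocks $r$ and $p$ by $H^{-18}a\Lambda$. For all $z'\in Z$, we obtain

$$\langle V(p)+2M\Delta,\ r-z'\rangle\le H^{-6},\tag{16}$$

$$\langle V(p)+DV(p)^\top\Delta+2M\Delta,\ p-z'\rangle\le H^{-6}.\tag{17}$$

Use (16) with $z'=p$ when $M\le0$, and (17) with $z'=r$ when $M\ge0$. Since $\|\Delta\|\le9$, both cases give

$$2|M|\|\Delta\|^2\le H^{-6}+10H\|\Delta\|\le H^{-6}+|M|\|\Delta\|^2+25H^2/|M|,\tag{18}$$

where the second inequality is for $M\neq0$.

If $\Lambda'\ne0$, then $|M|\ge H^8$ by (P2). Now (18) yields $|M|\|\Delta\|^2\le26H^{-6}$ and $\|\Delta\|\lesssim H^{-7}$. Hence $|G|\lesssim H^{-6}$.

For an inactive pair, (P1) gives $a|\Lambda'|\lesssim\sqrt{a\Lambda}\le H^{-14}$, while $|G|\lesssim H^8$. Every pair therefore satisfies

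$$|a\Lambda'G|\lesssim H^{-6}.\tag{19}$$

Next, suppose the pair is active and $|M|\le1$. By (16),

$$\langle V(p),p-z'\rangle\le H^{-6}+2H\|\Delta\|\qquad\text{for all }z'\in Z.$$

The block $p$ is not terminal, so Lemma 1 implies

$$\|\Delta\|\ge1/(4H^2).\tag{20}$$

**Step 2: the force on $z$.** Define

$$\gamma_\ell=\sum_{j=1}^3\Lambda(t_{\ell j})M'(t_{\ell j})\|\Delta_{\ell j}\|^2.$$

By (P1), $\gamma_\ell\ge0$. One of the three numbers $t_{\ell j}$ is within $\frac16$ of an integer. Hence (P3) and (20) give

$$a_\ell\ge H^{-28}\quad\Longrightarrow\quad\gamma_\ell\ge1/(16H^4).\tag{21}$$

Now differentiate (8) with respect to $z$. The terms containing $\nabla a_\ell$ have norm $\lesssim H^{-18}\cdot H\cdot H^8=H^{-9}$. The terms containing $\Lambda'$ act only on $\zeta$ and are bounded by (19). Also, $\|H^{-7}\nabla\Phi\|\le H^{-6}$. Therefore

$$\nabla_qf=H^{-7}\nabla_q\Phi+\mathcal O(H^{-9}),\qquad\nabla_\zeta f=\sum_\ell\gamma_\ell a_\ell u_\ell+\mathcal O(H^{-6}).\tag{22}$$

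Apply Lemma 1 to $z$. In case (a),

$$\langle\nabla_qf,q-q'\rangle\ge H^{-8}-\mathcal O(H^{-9}).$$

In case (b), some $\ell$ has $a_\ell\langle u_\ell,\zeta-\zeta'\rangle\ge1/(4H)$, and thus $a_\ell\ge1/(32H)$. The other three terms are nonnegative. By (21) and (22),

$$\langle\nabla_\zeta f,\zeta-\zeta'\rangle\ge H^{-5}/64-\mathcal O(H^{-6}).$$

For sufficiently large $C_0$, both lower bounds exceed $H^{-52}$. This is a contradiction. $\square$

### 4.3. The local costs satisfy the assumptions

Given $\kappa>1$, fix $\delta\in(0,\frac18]$ such that $(1+\delta)(1+2\delta)\le\kappa(1-\delta)^2$.

**Lemma 3.** *Let $\bar\varepsilon>0$ and $\tau=300H^{80}\bar\varepsilon$. Suppose that*

$$\tau\le H^{-80}/300,\qquad C_1\tau\le\delta\sqrt\beta.\tag{23}$$

*Then (10)–(12) satisfy Assumptions 1–4 with $L=1+\delta$, $R=25$ and $\sigma=C_1\tau/\sqrt\beta$. With $Q_k=J_k$ instead, they hold with $\sigma=0$.*

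*If $\|\nabla J(x,y)\|\le\bar\varepsilon$, then one of the $13$ blocks of the projection of $\bar x$ onto $X$ is terminal.*

*Proof.* The gradient of $\Psi_k^x-\Psi_k^y$ is $1$-Lipschitz. Moreover, $\mathbb E(\boldsymbol B/\beta)^2=1/\beta$ and $\|\Gamma_k^{\alpha,\alpha'}\|_*\le C_1\tau$. These facts give Assumptions 2 and 3.

For Assumption 1, note that $\|\nabla\Psi_k^x\|^2=2\Psi_k^x$ and $\min\Psi_k^x=0$. The function $\Gamma_k$ and its gradient vanish if $s_k=0$ or $s_kx_0\ge1$. In all other cases, $\Psi_k^x\ge\frac12$. Since $\|\Gamma_k\|_*\le\delta$, it follows that everywhere

$$|\Gamma_k|\le2\delta\Psi_k^x,\qquad\|\nabla_x\Gamma_k\|\le\delta\sqrt{2\Psi_k^x}.$$

For each $y$, the minimum of $\Psi_k^x+\Gamma_k$ over $x$ is therefore zero. Consequently,

$$J_k-\min_xJ_k\le(1+2\delta)\Psi_k^x,\qquad\|\nabla_xJ_k\|^2\ge2(1-\delta)^2\Psi_k^x.$$

This is the PL inequality with constant $(1-\delta)^2/(1+2\delta)\ge L/\kappa$. The argument for $y$ is symmetric.

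For Assumption 4, use (11) and the facts $0\in X$ and $0\in Y$. When $\|w\|\ge25$,

$$\langle\nabla_xJ,x\rangle-\langle\nabla_yJ,y\rangle\ge(\|w\|-23)^2-\delta\|w\|>0.$$

Finally, suppose that $\|\nabla J\|\le\bar\varepsilon$. By (11), $|x_0|,|y_0|\le\bar\varepsilon+\delta<\frac12$, so both factors $h$ vanish. Let $(\hat x,\hat y)$ be the projection of $(\bar x,\bar y)$ onto $X\times Y$. Then

$$\nabla_{\bar x}J=\bar x-\hat x+\tau\nabla_{\bar x}g,\qquad\nabla_{\bar y}J=-(\bar y-\hat y)+\tau\nabla_{\bar y}g.$$

Hence $(\hat x,\hat y)$ is within $\bar\varepsilon+\tau\le2\tau$ of $(\bar x,\bar y)$. The projection satisfies $\langle\bar x-\hat x,\hat x-x'\rangle\ge0$ for all $x'\in X$, and likewise for $Y$. Combining these inequalities with (9) gives

$$\operatorname{gap}_g(\hat x,\hat y)\le(33+31)(\bar\varepsilon/\tau+2\tau)\le H^{-80}.$$

Lemma 2 completes the proof. $\square$

### 4.4. The end of the path is hard to find

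Each block is within distance $\rho$ of at most one center $C_v$. Any output thus determines a list of at most $13$ vertices, by a rule that does not involve the path. By Lemmas 2 and 3, the output can succeed only if this list contains $v^\star$.

**Lemma 4.** *Draw the path uniformly at random. In each of the following settings, the list contains $v^\star$ with probability at most $1/4$.*

*(i) The algorithm makes at most $N/200$ evaluations of the $J_k$, or of $g$ and its gradient.*

*(ii) The estimator receives at most $m/(32\beta)$ samples from (12) in total.*

*Proof.* Condition on the path containing a given set of $t<N-1$ edges. These edges divide the vertices into $N-t$ segments. The segment starting at $0$ comes first, and the order of the others is uniform. Therefore $v^\star$ is uniform over $N-t-1$ vertices.

(i) An edge $(v,v')$ can affect (4)–(6) near $(\zeta,q)$ only if $\|q_1-c_v\|\le\rho$ or $\|q_2-c_{v'}\|\le\rho$. Each evaluation can therefore be simulated with $26$ queries for a vertex's successor or predecessor. At the end, query the successor of each vertex in the list. The total number of queries is at most $26N/200+13\le N/5$.

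Until the successor of $v^\star$ is requested, the answers only certify that particular edges belong to the path. Each query therefore makes that request with conditional probability at most $1/(4N/5)$. A union bound gives probability at most $1/4$.

(ii) Let $n_1$ be the number of nonempty samples. Its mean is at most $m/32$, so $\mathbb P(n_1>m/4)\le1/8$.

Given $n_1$, each edge is absent from all samples with probability $4^{-n_1}$, independently. The number $u$ of unseen edges is thus $\text{Binomial}(N-1,4^{-n_1})$. All paths containing the observed edges assign the same likelihood to the data, so the posterior is uniform over these paths.

The list consequently contains $v^\star$ with conditional probability at most $\min\{1,13/u\}\le26/(u+1)$. For $n_1\le m/4$,

$$\mathbb E\Big[\frac{26}{u+1}\,\Big|\,n_1\Big]\le\frac{26\cdot4^{n_1}}N\le26\cdot2^{-m/2}<\frac18.$$

Adding the two probabilities proves the claim. $\square$

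### 4.5. Proofs of the main results

For general $L$ and $R$, replace each loss $Q_k(w)$ by

$$\frac L{1+\delta}\Big(\frac R{25}\Big)^2Q_k\Big(\frac{25w}R\Big).$$

This preserves $\kappa$ and multiplies gradients by $LR/(25(1+\delta))$. Let $\bar\varepsilon$ and $\bar\sigma$ be $\varepsilon$ and $\sigma$ divided by this factor. In each lower bound, averaging over the random path yields a fixed instance with the stated failure probability.

*Proof of Theorem 1.* For (i), take $Q_k=J_k$ and $\beta=1$. Choose $\rho$ so that $H=\bar\varepsilon^{-1/162}$. If $c_\kappa$ is small enough, then $\rho\le1/8$, condition (23) holds, and $1/(4\rho)\ge H^{1/3}$. Hence

$$N/200\ge\sqrt N\ge H^{m/6}\ge H^{d/180}\ge(LR/\varepsilon)^{cd}.\tag{24}$$

Lemmas 3 and 4(i) give the result.

For (ii), evaluate $\nabla J$ on an $(\varepsilon/L)$-net of the ball of radius $R$ in $\mathbb R^{2d}$. The net can be chosen with at most $(3LR/\varepsilon)^{2d}$ points. One of them is within $\varepsilon/L$ of a stationary point. $\square$

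*Proof of Corollary 1.* Choose $H=\varepsilon^{-1/80}$. Apply Lemmas 2 and 4(i), together with the bound $N/200\ge H^{d/180}$ from (24). $\square$

*Proof of Theorem 2.* For (i), take $\rho=1/8$, so that $H$ is an absolute constant. Set

$$\tau=300H^{80}\bar\varepsilon,\qquad\beta=\Big(\frac{C_1\tau}{\min\{\delta,\bar\sigma\}}\Big)^2.$$

Since $\sigma\le LR$, we have $\bar\sigma\le29$. Therefore $\beta\lesssim\varepsilon^2/(\delta^2\sigma^2)$. For small enough $c_\kappa$, we have $\beta\le1$, condition (23) holds, and the noise level is at most $\bar\sigma$. Condition (13) then implies $nK\le m/(32\beta)$. Lemmas 3 and 4(ii) give the result.

For (ii), we use the geometric median-of-means estimator [16]. Given $\eta\le\frac12$ and $n\ge C\log(1/\eta)$ i.i.d. vectors with variance at most $v^2$, it estimates their mean within $Cv\sqrt{\log(1/\eta)/n}$ with probability at least $1-\eta$. Here $C$ is absolute.

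Let $j_*$ be the first integer with $2^{-j_*}\sigma\le\varepsilon/4$. For $0\le j\le j_*$, take a $(2^{-j}\sigma/L)$-net $\mathcal N_j$ of the ball of radius $R$, with

$$|\mathcal N_j|\le(3\cdot2^jLR/\sigma)^{2d}.$$

For $j\ge1$, assign each $w\in\mathcal N_j$ a nearest parent $w^-\in\mathcal N_{j-1}$.

Averaging one sample from each agent produces $n$ i.i.d. gradient fields. Use them to estimate $\nabla J(w)$ on $\mathcal N_0$, and $\nabla J(w)-\nabla J(w^-)$ on each later net. By Assumptions 2 and 3, the variance at level $j$ is at most $4^{1-j}\sigma^2/K$. Allow failure probability $2^{-j-3}/|\mathcal N_j|$ for each estimate at level $j$. The second term of (14) provides the minimum sample size that the estimator requires.

With probability at least $3/4$, all the estimates succeed. Summing along parents then estimates $\nabla J$ on all of $\mathcal N_{j_*}$ with error

$$\lesssim\sum_{j\ge0}2^{-j}\sigma\sqrt{\frac{d\,(j+\log(3LR/\sigma))}{nK}}\ \lesssim\ \sigma\sqrt{\frac{d\log(3LR/\sigma)}{nK}}.$$

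The first term of (14) makes this error at most $\varepsilon/4$. Some point of $\mathcal N_{j_*}$ has gradient norm at most $\varepsilon/4$. The point with the smallest estimated gradient therefore has true gradient norm at most $3\varepsilon/4$. $\square$

## 5. CONCLUSIONS

The dimension-free guarantees for decentralized nonconvex–PL minimax optimization depend on the PL condition holding for the *global* cost. Under local PL conditions with any $\kappa>1$, the worst-case query complexity is that of exhaustive search, up to the constant in the exponent. The sample complexity grows linearly with the dimension, regardless of the available computation and communication. We have not optimized the absolute constants. It remains open whether the logarithmic terms in (14) are necessary, and which checkable conditions on agent similarity restore dimension-free rates.
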